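# When does the loss function matter? The optimal classification error for every Gaussian covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear classification with Gaussian features and randomly flipped labels, in the model of Muthukumar et al. (2021). For every covariance and every signal, we determine up to constants the smallest test error attainable by *any* rotation-invariant learner. This class contains SVMs and fully connected networks trained by gradient descent with any loss. We also determine the smallest error attainable by learners that see the data only through the square loss of linear predictors. The two answers are explicit and differ by one square root. As a result, the square loss achieves consistency whenever any invariant learner does, but it can be polynomially suboptimal. This happens even in regimes where the hinge, logistic and square losses all return the same classifier.

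## 1 Introduction

A classifier is tested with the 0-1 loss, but it is trained with a loss of the practitioner's choosing. Classical theory favors the hinge and logistic losses, while experiments often find the square loss just as good (Rifkin, 2002; Hui and Belkin, 2021).

Muthukumar et al. (2021) gave an explanation in the overparameterized Gaussian linear model. With enough features, every training point is a support vector, so these three losses lead to the same classifier. For a two-level covariance, they also located the threshold beyond which the minimum-norm interpolator stops generalizing.

Agreement among three losses does not tell us whether any of them is a good choice. A different loss, or a neural network, might have much smaller error, or might succeed beyond the threshold. To decide whether the loss matters, we have to compare the square loss with the best possible method. This paper makes that comparison for every covariance and signal.

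### 1.1 Our contributions

For a set $S$ of eigendirections of the covariance, we define an explicit *leakage* $L(S)$. It measures how much signal is lost by a learner that fits only these directions and must locate them from the data. Theorem 1 shows that the optimal errors are of order

$$
\underbrace{\min_S\Big\{\tfrac{|S|}{n}+\sqrt{L(S)}\Big\}}_{\text{any rotation-invariant learner}}
\qquad\text{and}\qquad
\underbrace{\min_S\Big\{\sqrt{\tfrac{|S|}{n}}+\sqrt{L(S)}\Big\}}_{\text{square loss}} .
$$

There are no logarithmic factors and no assumptions on dimension, spectral decay or eigengaps. One procedure attains both rates, run with the 0-1 training loss for the first and the square loss for the second. Three consequences follow.

- A single spectral condition decides whether consistent classification is possible, and under it a fixed square-loss learner is consistent (Theorem 2).
- The threshold of Muthukumar et al. is a barrier for every rotation-invariant learner (Corollary 3).
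- Their ensemble has a further threshold, below which the loss matters polynomially. This region overlaps the one where all points are support vectors.

## 2 Related work

### 2.1 The role of the training loss

The equivalence between the SVM and interpolation was sharpened by Hsu et al. (2021) and Ardeshir et al. (2021). Lai and Muthukumar (2023) extended it approximately to other losses. Montanari et al. (2025) computed the SVM's error in the proportional limit. These works analyze particular estimators. Buna et al. (2026) prove minimax optimality of early-stopped logistic regression in a different model, Gaussian mixtures with fast-decaying spectra.

For isotropic features and $d\le n$, the optimal noiseless error is of order $d/n$ (Long, 1995; Balcan and Long, 2013), while least squares gives $\sqrt{d/n}$ (see Plan and Vershynin, 2016). Our formulas reduce to these rates in that case.

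### 2.2 Insights from regression and principal components

We use the split of the spectrum into a head and a tail from Bartlett et al. (2020). Hucker and Wahl (2022) apply it to principal component regression. Wu et al. (2025) and Kim et al. (2026) compare specific families of regression algorithms instance by instance.

Eigenvalue ratios like those in $L(S)$ are familiar from the asymptotics of principal components (Anderson, 1963; Paul, 2007). Our Lemma 8 is a finite-sample upper bound modeled on the eigenvector overlap formula of Ledoit and Péché (2011).

### 2.3 Limits of rotation-invariant learners

Lower bounds from rotation invariance appear in Ng (2004), Li et al. (2021), Warmuth et al. (2021) and Ghosh et al. (2026). They do not give the optimal error as a function of a general spectrum and signal.

The closest technique to ours is that of Wahl (2021). He combines equivariance with the Cramér–Rao inequality and obtains lower bounds for principal subspaces in terms of substochastic matrices. We adapt this idea to the 0-1 error of arbitrary classifiers. Sign labels have infinite Fisher information, so we also need a reduction, which borrows the enumeration of labelings from Hopkins et al. (2022).

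## 3 Setup

### 3.1 Basic notation

The letters $c,C$ denote positive universal constants that may change between lines, and $C_\nu$ depends only on the label noise $\nu$. We write $\|\cdot\|$ for the Euclidean or operator norm, and TV for total variation distance.

### 3.2 Data

We observe $n$ independent pairs $(x_i,Y_i)$ with $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$. The label $Y_i$ equals $\operatorname{sgn}(\alpha^*\cdot x_i)$, flipped independently with probability $\nu\in[0,1/2)$.

For the analysis we work in the eigenbasis, so $\Sigma=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. Write $x=\Lambda^{1/2}z$ and $\theta=\Lambda^{1/2}\alpha^*$, normalized so that $\|\theta\|=1$. The $n\times d$ feature matrix is $X=Z\Lambda^{1/2}$.

### 3.3 Learners

A *learner* is a measurable map $F(X,Y,x)\in[-1,1]$, giving the mean of its possibly randomized prediction at $x$. It need not be linear in $x$. Its excess classification error is
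$$\mathcal C=\tfrac12\,\mathbb E_x\big|F(X,Y,x)-\operatorname{sgn}(\alpha^*\cdot x)\big|.$$
For a linear rule $\operatorname{sgn}(u\cdot z)$, this equals $\angle(u,\theta)/\pi$.

A learner is *invariant* if $F(XR^\top,Y,Rx)=F(X,Y,x)$ for every orthogonal $R$. Examples include:

- minimization of any loss with an $\ell_2$ penalty;
- radial and inner-product kernel methods;
- networks with a fully connected, Gaussian-initialized first layer, trained by stochastic gradient descent on any loss (Li et al., 2021; Warmuth et al., 2021).

Any other learner can be made invariant by first applying a random rotation. Our lower bounds therefore hold for all learners on average over the eigenbasis.

For simplicity let $3$ divide $n$, and split the sample into three equal folds. A *square-loss learner* is an invariant learner that sees each fold only through the function $\alpha\mapsto\sum_i(Y_i-\alpha\cdot x_i)^2$. This covers minimum-norm interpolation, ridge regression, early-stopped gradient descent and principal component regression, including tuning by cross-validation on the folds.

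We measure difficulty locally around the given signal. Let $\mathcal U(\theta)$ consist of the unit vectors proportional to $(t_j\theta_j)_j$ for some $t\in[1,2]^d$. Define
$$\mathcal E_{\rm all}=\inf_{F\text{ invariant}}\ \sup_{\theta'\in\mathcal U(\theta)}\mathbb E\,\mathcal C,$$
and define $\mathcal E_{\rm sq}$ in the same way over square-loss learners. The learner in the infimum may be tailored to $(\Sigma,\theta,\nu)$. For a 1-sparse signal, $\mathcal U(\theta)=\{\theta\}$.

### 3.4 Leakage

For $S\subseteq\{1,\dots,d\}$, let
$$\ell_j(S)=\frac1n\sum_{i\notin S}\frac{\lambda_i^2}{(\lambda_i-\lambda_j)^2},\qquad L(S)=\sum_j\theta_j^2\min\{1,\ell_j(S)\}.$$
A term with zero denominator is $+\infty$, so a coordinate $j\notin S$ is lost entirely. Set
$$\varepsilon_{\rm all}=\min_S\Big\{\frac{|S|}n+\sqrt{L(S)}\Big\},\qquad \varepsilon_{\rm sq}=\min_S\Big\{\sqrt{\frac{|S|}n}+\sqrt{L(S)}\Big\}.$$
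Both are at most $1$, and $\varepsilon_{\rm all}\le\varepsilon_{\rm sq}\le2\sqrt{\varepsilon_{\rm all}}$.

## 4 The optimal error, with and without the square loss

### 4.1 Results

**Theorem 1.** *For all $n,d,\Sigma,\theta$ and $\nu$,*
$$c\,\varepsilon_{\rm all}-\frac Cn\le\mathcal E_{\rm all}\le C_\nu\,\varepsilon_{\rm all},\qquad c\,\varepsilon_{\rm sq}-\frac C{\sqrt n}\le\mathcal E_{\rm sq}\le C_\nu\,\varepsilon_{\rm sq}.$$
*Moreover, one invariant learner that knows only $\nu$ has $\mathbb E\,\mathcal C\le C_\nu\varepsilon_{\rm all}\ln(e/\varepsilon_{\rm all})$ on every problem. Likewise, one square-loss learner has $\mathbb E\,\mathcal C\le C_\nu\varepsilon_{\rm sq}\sqrt{\ln(e/\varepsilon_{\rm sq})}$ on every problem.*

The subtracted terms cannot be dropped: when $d=1$ and $\nu=0$, the error is zero.

For consistency, no neighborhood is needed and the criterion is simpler. Let
$$N_j=\sum_i\min\{1,\lambda_i^2/\lambda_j^2\},\qquad \Gamma=\sum_j\theta_j^2\min\{1,N_j/n\}.$$

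**Theorem 2.** *On every problem with $\Gamma\ge3/n$, every invariant learner has $\mathbb E\,\mathcal C\ge c\,\Gamma$. Also, $\varepsilon_{\rm sq}\le5\Gamma^{1/4}$ always. Hence, for any sequence of problems with $n\to\infty$ and $\nu$ fixed, the following are equivalent:*

1. *some sequence of invariant learners has $\mathbb E\,\mathcal C\to0$;*
2. *$\Gamma\to0$;*
3. *the fixed square-loss learner of Theorem 1 has $\mathbb E\,\mathcal C\to0$.*

**Remark.** Run on the real outputs $\alpha^*\cdot x_i$, the same square-loss learner has mean-square error tending to zero in probability whenever $\Gamma\to0$ (see the proof of Lemma 7). Muthukumar et al. found regimes where classification succeeds and regression fails. That separation is thus a property of interpolation, and it disappears once the learner may be chosen freely.

### 4.2 Implications for the bi-level ensemble

In the bi-level ensemble of Muthukumar et al., $d=n^p$ and the top $n^r$ eigenvalues equal $n^{p-q-r}$. The other eigenvalues are equal to each other, with $\operatorname{tr}\Sigma=d$, and $\theta$ is a top eigenvector. Fix $p>1$, $0<r<1$ and $0<q<p-r$. Let $q^*=(1-r)+\frac{p-1}2$, their classification threshold.

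**Corollary 3.** *As $n\to\infty$,*
$$\mathcal E_{\rm all}\asymp\min\{1,\ n^{-(1-r)}+n^{q-q^*}\},\qquad \mathcal E_{\rm sq}\asymp\min\{1,\ n^{-(1-r)/2}+n^{q-q^*}\}.$$

1. *For $q<\frac{p-r}2$, every square-loss learner is polynomially suboptimal.*
2. *For $\frac{p-r}2\le q<q^*$, the square loss is optimal up to constants.*
3. *For $q\ge q^*$, no invariant learner is consistent.*

*Proof.* Only sets with $|S|\le n$ matter. If $S$ misses a top coordinate, then $L(S)=1$. Otherwise $L(S)\asymp\min\{1,d/(n\lambda_1^2)\}=\min\{1,n^{2(q-q^*)}\}$. Apply Theorem 1. ∎

**Remark.** For $p>2$ and $q>\frac32-r$, Muthukumar et al. show that the SVM equals the minimum-norm interpolator with probability at least $1-2/n$, for large $n$. Take $(p,q,r)=(4,\frac54,\frac12)$. The classifier shared by the three standard losses then has expected error at least $cn^{-1/4}$, while the optimum is of order $n^{-1/2}$.

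### 4.3 Path to analysis

*Lower bounds (Appendix A).* For an invariant learner, rotating the test point is the same as rotating the training distribution. Its mean prediction therefore varies slowly along rotations that are hard to detect. A network flow specifies such rotations that carry the test point across the decision boundary, and the minimum cut of the network is the set $S$.

This argument needs labels that depend smoothly on the signal. We show that sign labels at error level $\varepsilon$ behave like smooth observations with noise variance of order $\varepsilon$. Seen through the square loss, they behave like observations with constant noise variance. This difference produces the square root.

*Upper bounds (Appendices B and C).* We show that $O(|S|)$ sample principal components approximate the signal within $O(\sqrt{L(S)})$. Given the sample eigenvalues, these components can be specified with $O(|S|)$ bits. Penalized loss minimization then selects them.

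*What remains open.* The procedures search over subsets and are not claimed to run in polynomial time. We also do not determine where the best convex loss lies between the two rates. The proofs use Gaussianity throughout.

## Appendix A. Lower bounds

A *channel* replaces the labels by an observation whose law $Q_{Z\theta}$ depends only on the vector $Z\theta$ of real outputs. For $0<\sigma\le1$, call it *$\sigma$-smooth* if
$$\mathbb E\,\mathrm{TV}(Q_{Z\theta},Q_{Z\theta'})\le\sqrt{n/\sigma}\,\|\theta-\theta'\|$$
for all unit $\theta$ and all $\theta'$.

### A.1 Flows

A *$\sigma$-flow* is a matrix $\rho\ge0$ with zero diagonal such that, for all $i,j$,
$$\sum_i\rho_{ij}\le\theta_j^2,\qquad \sum_j\rho_{ij}\le\frac\sigma n,\qquad \rho_{ij}\Big(1-\frac{\lambda_j}{\lambda_i}\Big)^2\le\frac{\theta_j^2}n,\qquad \rho_{ij}\theta_i^2\frac{\lambda_j^2}{\lambda_i^2}\le\frac{4\sigma\theta_j^2}n. \tag{1}$$
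Its value is $\Phi=\sum\rho_{ij}\le1$.

**Lemma 4.** *If a $\sigma$-flow has value $\Phi\ge2\sigma/n$, then every invariant learner using a $\sigma$-smooth channel has $\mathbb E\,\mathcal C\ge c\sqrt\Phi$ at $\theta$.*

*Proof.* Let $f(x)$ be the prediction at $x$, averaged over the training data. For orthogonal $R$, invariance shows that $f(Rx)$ is the mean prediction at $x$ in the problem $(R^\top\Sigma R,R^\top\alpha^*)$.

Take $R=e^{tA}$ with $A$ skew-symmetric, and compare the two problems through $(\Sigma,R^\top\alpha^*)$. Pinsker's inequality for the features and smoothness for the channel show that $f$ is Lipschitz on each sphere. At points of differentiability, for all $A$,
$$|Ax\cdot\nabla f(x)|^2\le C\,I(A),\qquad I(A)=n\sum_{i<j}A_{ij}^2\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}+\frac n\sigma\|\Lambda^{1/2}A\alpha^*\|^2. \tag{2}$$

We let $A$ depend on the test point $x=\Lambda^{1/2}z$. With sums over pairs having $\rho_{ij}>0$, put
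$$A=\sum\frac{\rho_{ij}}{\theta_j}\sqrt{\frac{\lambda_j}{\lambda_i}}\,z_i\,(e_je_i^\top-e_ie_j^\top).$$
In the $z$ coordinates, the field $Ax$ becomes $V=\Lambda^{-1/2}Ax$. Direct calculation gives
$$V=\sum\frac{\rho_{ij}}{\theta_j}\Big(z_i^2e_j-\frac{\lambda_j}{\lambda_i}z_iz_je_i\Big),\qquad \Lambda^{1/2}A\alpha^*=\sum\rho_{ij}z_i\Big(\frac{\theta_i\lambda_j}{\theta_j\lambda_i}e_j-e_i\Big),$$
$$D:=z\cdot V-\operatorname{div}V=\sum\frac{\rho_{ij}}{\theta_j}z_j\Big[1+\Big(1-\frac{\lambda_j}{\lambda_i}\Big)(z_i^2-1)\Big].$$
By (1), both $\sum_i(\sum_j\rho_{ij})^2$ and $\sum\rho_{ij}^2\theta_i^2\lambda_j^2/(\theta_j^2\lambda_i^2)$ are at most $4\sigma\Phi/n\le2\Phi^2$. Using (1) again, together with orthogonality of Hermite polynomials,
$$\mathbb E\,I(A)\le C\Phi,\qquad \mathbb ED^2\le3\Phi,\qquad \mathbb E(\theta\cdot V)^2\le C\Phi^2. \tag{3}$$

Let $h=\theta\cdot z$. Conditionally on $h=t$, each expectation in (3) is a nonnegative polynomial in $t$ of degree at most six. By equivalence of norms on such polynomials, (3) also holds conditionally for $|t|\le1$, with larger constants. Given $h=0$, the covariance of $z$ is $I-\theta\theta^\top$, so
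$$\mathbb E[\theta\cdot V\mid h=0]=\sum\rho_{ij}\big(1-\theta_i^2+\theta_i^2\lambda_j/\lambda_i\big)\ge\Phi-\sigma/n\ge\Phi/2.$$

For $0<\delta\le1$, let $\varphi(h)=(1-|h|/\delta)_+$ and $G=\varphi(h)D-\varphi'(h)\,\theta\cdot V$. Gaussian integration by parts gives
$$\mathbb E[\operatorname{sgn}(h)G]=\sqrt{2/\pi}\;\mathbb E[\theta\cdot V\mid h=0]\ge\Phi/3,$$
$$|\mathbb E[fG]|=|\mathbb E[\varphi(h)\,Ax\cdot\nabla f]|\le C\delta\sqrt\Phi.$$
The second identity is valid because $Ax$ is tangent to spheres, and its bound uses (2) and (3). Also $\mathbb EG^2\le C\delta(\Phi+\Phi^2/\delta^2)$.

Choose $\delta=c\sqrt\Phi$ with $c$ small. Since $\mathbb E(\operatorname{sgn}h-f)^2\le4\,\mathbb E\,\mathcal C$, Cauchy–Schwarz yields
$$\Phi/4\le\mathbb E[(\operatorname{sgn}h-f)G]\le C\big(\Phi^{3/2}\,\mathbb E\,\mathcal C\big)^{1/2}.\qquad∎$$

### A.2 From flows to leakage

Let $\Psi(\sigma)=\min_S\{\sigma|S|/n+L(S)\}$.

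**Lemma 5.** *If $\Psi(\sigma)\ge4\sigma/n$, then every invariant learner using a $\sigma$-smooth channel has $\sup_{\mathcal U(\theta)}\mathbb E\,\mathcal C\ge c\sqrt{\Psi(\sigma)}$.*

*Proof.* Let $H=\{j:\theta_j^2>\sigma/n\}$ and $\Psi_0=\sum_j\min\{\theta_j^2,\sigma/n\}$. Maximize $\Phi$ over matrices $\rho\ge 0$ supported on $j\in H$, $i\notin H$, subject to the first three constraints in (1). The fourth then follows from $\theta_i^2\le\sigma/n$ and $\lambda_j^2/\lambda_i^2\le2+2(1-\lambda_j/\lambda_i)^2$.

By the max-flow min-cut theorem,
$$\Phi=\min_{S\supseteq H}\Big\{\frac{\sigma|S\setminus H|}n+\sum_{j\in H}\theta_j^2\min\{1,\ell_j(S)\}\Big\}\ge\Psi(\sigma)-\Psi_0.$$
If $\Psi_0\le\Psi(\sigma)/2$, Lemma 4 finishes the proof.

Otherwise $\Psi_0\ge2\sigma/n$, and we use Assouad's method. Sort the coordinates by decreasing $|\theta_j|$, and let $P$ contain those in even positions. Put $\delta_j=\frac12\min\{|\theta_j|,\sqrt{\sigma/n}\}$. Then
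$$\sum_P\theta_j^2\le\tfrac12,\qquad \Delta:=\sum_P\delta_j^2\ge\Psi_0/16.$$

For $b\in\{0,1\}^P$, let $\theta^b\in\mathcal U(\theta)$ be the normalization of $\theta+\sum_Pb_j\delta_j\operatorname{sgn}(\theta_j)e_j$. Neighboring vertices give data laws within TV distance $1/2$. The coordinates outside $P$ carry at least half of $\|\theta\|^2$, so
$$\angle(\theta^b,\theta^{b'})^2\ge c\sum_P\delta_j^2|b_j-b_j'|.$$

Let $\hat b$ index the halfspace closest in $L^1$ to the learner's prediction. Then $\angle(\theta^{\hat b},\theta^b)\le2\pi\mathcal C$. For uniform $b$, each bit of $\hat b$ is wrong with probability at least $1/4$. Thus $\sum_P\delta_j^2|\hat b_j-b_j|$ has mean at least $\Delta/4$ and never exceeds $\Delta$. Its square root therefore has mean at least $\sqrt\Delta/4$. ∎

### A.3 Sign labels

For $0<\eta\le1$, consider the channel
$$O_i=\operatorname{arsinh}(h_i/\eta)+g_i,\qquad h_i=\alpha^*\cdot x_i,\quad g_i\sim\mathcal N(0,1)\text{ independent}.$$

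**Lemma 6.** *This channel is $c\eta$-smooth. For every invariant learner $F$ using $n$ binary labels, there is an invariant learner $F'$ using $2n$ outputs of the channel such that $\mathbb E\,\mathcal C(F')\le2\,\mathbb E\,\mathcal C(F)+C\eta$ on every problem.*

*Proof.* For smoothness we may assume that $u=\theta'-\theta$ has norm at most $1/2$. For $t\in[0,1]$,
$$\mathbb E\frac{(u\cdot z)^2}{\eta^2+((\theta+tu)\cdot z)^2}\le\frac{C\|u\|^2}\eta.$$
Integrating the derivative of arsinh along the segment, the expected Kullback–Leibler divergence is at most $Cn\|u\|^2/\eta$. Pinsker's inequality gives smoothness.

A learner can add label flips itself, so assume $\nu=0$. For each $y\in\{\pm1\}^n$, run $F$ on the first $n$ inputs with labels $y$. Let $\widehat R(y)$ be its average loss $\frac12(1-F\operatorname{sgn}O_i)$ on the last $n$ points. Let $R(y)$ be the mean of $\widehat R(y)$ given the first half.

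Define the probability weights $\pi(y)=\prod_{i\le n}(1+e^{-2y_iO_i})^{-1}$. The learner $F'$ uses the labeling $\hat y$ that minimizes $n\widehat R(y)-\ln\pi(y)$.

Losses lie in $[0,1]$, so $\mathbb E\,e^{-n\widehat R(y)}\le e^{-nR(y)/2}$ given the first half. Hence $\mathbb E\sum_y\pi(y)e^{nR(y)/2-n\widehat R(y)}\le1$. By Jensen's inequality and comparison with the true labels $y^*$,
$$\tfrac n2\,\mathbb ER(\hat y)\le\mathbb E\big[n\widehat R(y^*)-\ln\pi(y^*)\big].$$
Finally,
$$\mathbb E\,e^{-2\operatorname{sgn}(h_i)O_i}\le e^2\,\mathbb E(1+h_i^2/\eta^2)^{-1}\le C\eta.$$
This bounds both $-\frac1n\mathbb E\ln\pi(y^*)$ and $\Pr[\operatorname{sgn}O_i\ne\operatorname{sgn}h_i]$. The latter bounds the difference between $R$ and $\mathcal C$. ∎

Doubling $n$ reduces $\Psi$ by at most a factor of two, and half of a $\sigma$-flow for $n$ is a $\sigma$-flow for $2n$. So Lemmas 4 and 5 apply to $F'$ with $\sigma=c\eta$.

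**Lower bound on $\mathcal E_{\rm all}$.** We may assume $\varepsilon_{\rm all}\ge16/n$. Every $S$ has $|S|/n\ge\varepsilon_{\rm all}/2$ or $L(S)\ge\varepsilon_{\rm all}^2/4$. Thus $\Psi(\sigma)\ge\sigma\varepsilon_{\rm all}/4\ge4\sigma/n$ for $\sigma\le\varepsilon_{\rm all}$. Lemmas 5 and 6 give
$$2\mathcal E_{\rm all}\ge c\sqrt{\eta\,\varepsilon_{\rm all}}-C\eta.$$
Take $\eta$ to be a small multiple of $\varepsilon_{\rm all}$. ∎

**Lower bound in Theorem 2.** For $i\ne j$, put
$$\rho_{ij}=\sigma\theta_j^2\,\frac{\min\{1,\lambda_i^2/\lambda_j^2\}}{\max\{n,N_j\}}.$$
This satisfies (1) and has value at least $\sigma(\Gamma-1/n)\ge2\sigma/n$. Lemmas 4 and 6 give $2\,\mathbb E\,\mathcal C\ge c\sqrt{\eta\Gamma}-C\eta$. Take $\eta$ to be a small multiple of $\Gamma$. ∎

### A.4 Lower bound on $\mathcal E_{\rm sq}$

We may assume $\varepsilon_{\rm sq}\ge C/\sqrt n$, so the fold size $m=n/3$ is large. Consider one fold, with real outputs $h=Z\theta\in\mathbb R^m$. The learner sees only $(X^\top X,X^\top Y)$.

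The matrix $Z(I-\theta\theta^\top)$ is independent of $(h,Y)$, and its law is invariant under rotations of $\mathbb R^m$. So the law of what the learner sees depends on $(h,Y)$ only through $\|h\|$ and the cosine $\gamma=Y\cdot h/(\sqrt m\|h\|)$. These two variables are independent, and their laws do not depend on $\theta$.

We may therefore draw $\gamma$ independently of $Z$ and replace $Y$ by $\sqrt m\,U$. Here $U$ is uniform among the unit vectors having cosine $\gamma$ with $h$.

With probability at least $1/2$, the sums $a=\sum_{i\ge2}Y_ih_i$ and $b=\sum_{i\ge2}h_i^2$ satisfy $|a|\le0.82m$ and $0.9m\le b\le1.1m$. The variable $t=Y_1h_1$ has density at least $c$ on $[0,\frac12]$. On that interval,
$$\gamma=\frac{a+t}{\sqrt{m(b+t^2)}}\in[-0.9,0.9],\qquad \frac cm\le\frac{d\gamma}{dt}\le\frac Cm.$$
Hence the law of $\gamma$ dominates a constant multiple of a mixture of uniform laws on intervals $J\subset[-0.9,0.9]$ of length $c/m$.

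Define a channel that draws $J$ from this mixture and then draws $U$ uniformly from the spherical band $\{u:u\cdot h/\|h\|\in J\}$. The density of the cosine in this band is proportional to $(1-\gamma^2)^{(m-3)/2}$, so it is at most $Cm$. Using this channel on all three folds therefore multiplies the learner's expected error by at most $C$.

Now rotate $h$ at unit angular speed. On the boundary of the band, the cosine changes at mean absolute speed at most $(m-1)^{-1/2}$. The channel law thus moves in TV at speed at most $C\sqrt m$. Since $\mathbb E\,\angle(Z\theta,Z\theta')\le C\|\theta-\theta'\|$, the channel is $\sigma$-smooth for a universal $\sigma$.

Finally, $\Psi(\sigma)\ge\sigma\Psi(1)\ge\sigma\varepsilon_{\rm sq}^2/2$, and Lemma 5 applies. ∎

## Appendix B. Upper bounds

In this appendix, $n$ denotes the size of one fold. This changes $\varepsilon_{\rm all}$ and $\varepsilon_{\rm sq}$ by at most a factor of three.

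Let $\mathbf z_1,\dots,\mathbf z_d$ be the columns of $Z$ on the first fold. The Gram matrix $K=XX^\top=\sum_i\lambda_i\mathbf z_i\mathbf z_i^\top$ has eigenvalues $\mu_1\ge\dots\ge\mu_n$ and unit eigenvectors $v_a$. Write $\zeta_{ai}=v_a\cdot\mathbf z_i$.

For $A\subseteq\{1,\dots,\min(d,\lfloor n/100\rfloor)\}$, consider the span of the principal directions $X^\top v_a$, $a\in A$. In the coordinates $u=\Lambda^{1/2}\alpha$, this is
$$V_A=\operatorname{span}\{\Lambda Z^\top v_a:a\in A\}.$$

### B.1 One procedure, two losses

Fix weights $\pi(A)\ge0$ with sum at most one, which may depend on the $\mu_a$. Let $\operatorname{pen}(A)=1+|A|+\ln(1/\pi(A))$. The procedure minimizes, over $A$ and $u\in V_A$, the total loss on the third fold plus a multiple of $\operatorname{pen}(A)$. This is complexity penalization in the style of Barron and Cover (1991).

- With the **square loss**, we allow only sets with $\operatorname{pen}(A)\le c_0n$, for a small constant $c_0$.
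- With the **0-1 loss**, we restrict $u$ to a maximal $(|A|/n)$-separated subset of the unit sphere of $V_A$. Here distances and the sphere refer to the empirical norm on the second fold.

Both versions can be run using only inner products of features, so they are invariant. The first is a square-loss learner.

**Lemma 7.** *For suitable penalty multiples, conditionally on the first fold and for every $A$,*
$$\mathbb E\,\mathcal C\le C_\nu\operatorname{dist}(\theta,V_A)+C_\nu\begin{cases}\operatorname{pen}(A)/n&\text{with the 0-1 loss},\\ \sqrt{\operatorname{pen}(A)/n}&\text{with the square loss}.\end{cases}$$

*Proof for the 0-1 loss.* With probability at least $1-2e^{-cn}$, the empirical norm is within a factor of two of the true norm on every $V_A$. Condition on such a second fold.

Some point of the net for a nonempty $A$ has error at most $C(\operatorname{dist}(\theta,V_A)+|A|/n)$. By a volume bound, at most $(Cj)^{|A|}$ net points have error at most $j|A|/n$, for each $j\ge1$. With $b=1-2\nu$, it follows that
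$$\sum_ue^{-b^2n\mathcal C(u)/16}\le M^{|A|}$$
for some $M\ge e$ depending only on $\nu$.

Let $D(u)$ be the number of training mistakes of $u$ minus that of $\theta$. Then $\mathbb ED(u)=bn\,\mathcal C(u)$. Since $\cosh(b/4)-b\sinh(b/4)\le1-3b^2/16$, we also have $\mathbb E\,e^{-bD(u)/4}\le e^{-3b^2n\mathcal C(u)/16}$. Therefore
$$\mathbb E\sum_{A,u}\exp\Big(\frac{b^2n}8\mathcal C(u)-\frac b4D(u)-\operatorname{pen}(A)\ln M\Big)\le1.$$
Use the penalty multiple $(4/b)\ln M$. Jensen's inequality bounds $\frac{b^2n}8\mathbb E\,\mathcal C(\hat u)$ by the expected minimum of $\frac b4D(u)+\operatorname{pen}(A)\ln M$. Evaluating this at the net point above gives the claim.

*Proof for the square loss.* We have $\mathbb E[Yz]=\beta\theta$ with $\beta=(1-2\nu)\sqrt{2/\pi}$. Let $e$ be the average of $(Y-\beta\theta\cdot z)z$ over the third fold, and fix $t\le c_0n$.

Apply Bernstein's inequality on a net of each space $V_A+\mathbb R\theta$, and take a union bound with weights $\pi$. With probability at least $1-Ce^{-t}$, the following hold on all allowed spaces:

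- the empirical covariance lies between $\frac12I$ and $\frac32I$;
- the projection of $e$ has squared norm at most $C(\operatorname{pen}(A)+t)/n$.

On this event, the average loss $\widehat R$ satisfies, for $u\in V_A$,
$$\tfrac14\|u-\beta\theta\|^2-C'\frac{\operatorname{pen}(A)+t}n\le\widehat R(u)-\widehat R(\beta\theta)\le2\|u-\beta\theta\|^2+C'\frac{\operatorname{pen}(A)+t}n.$$
With penalty multiple $C'$, every allowed $A$ therefore gives
$$\|\hat u-\beta\theta\|^2\le C\operatorname{dist}(\theta,V_A)^2+C(\operatorname{pen}(A)+t)/n.$$
Use $\mathcal C\le\|\hat u-\beta\theta\|/\beta$ and integrate over $t$. For sets that are not allowed, the claim is trivial. For real outputs, the last display holds with $\beta=1$. ∎

### B.2 Eigenvector overlaps

For $\mu_a>0$ and $\lambda>0$, define the following function of the sample eigenvalues:
$$\tau_a(\lambda)=\Big|\frac1\lambda+\sum_{|l-a|\ge12}\frac1{\mu_l-\mu_a}\Big|+\Big(\sum_{|l-a|\ge12}\frac1{(\mu_l-\mu_a)^2}\Big)^{1/2}.$$

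**Lemma 8.** *Let $K=K_0+\lambda\mathbf z\mathbf z^\top$ with $\mathbf z\sim\mathcal N(0,I_n)$, where $K_0\succeq0$ is fixed and its positive eigenvalues are simple. Put $w_a=(\lambda\tau_a(\lambda)\,v_a\cdot\mathbf z)^2$. For any $\lambda'>0$, with sums over $\mu_a>0$,*
$$\sum_a\frac1{\tau_a(\lambda')^2}\le Cn\lambda'^2\ \text{ a.s.},\qquad \mathbb E\sum_a\frac{w_a^2\,\mathbf 1\{\tau_a(\lambda)\ge\tau_a(\lambda')\}}{\tau_a(\lambda')^2}\le Cn\lambda'^2.$$

The proof is in Appendix C. The lemma applies to each column $\mathbf z_i$ conditionally on the others, because the simplicity condition holds almost surely. Write $w_{ai}$ for the resulting variables.

We have $\tau_a(\lambda_i)+\tau_a(\lambda_j)\ge|1/\lambda_i-1/\lambda_j|$. So when $\tau_a(\lambda_j)\ge\tau_a(\lambda_i)$,
$$\zeta_{ai}^2\zeta_{aj}^2\le\frac{2(w_{ai}^2+w_{aj}^2)}{(\lambda_i-\lambda_j)^2\,\tau_a(\lambda_i)^2}.$$
Apply Lemma 8 to this case and to the symmetric one. Eigenvectors with $\mu_a=0$ contribute nothing, so
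$$\mathbb E\sum_a\zeta_{ai}^2\zeta_{aj}^2\le Cn\,\frac{\lambda_i^2+\lambda_j^2}{(\lambda_i-\lambda_j)^2}. \tag{4}$$

### B.3 A few principal components suffice

**Proposition 9.** *Let $1\le|S|\le cn$. There are a set $A$ determined by the first fold, and weights $\pi_S$ depending only on $S$, $\Lambda$ and the $\mu_a$, such that for every unit $\theta$,*
$$\mathbb E|A|\le14|S|,\qquad \mathbb E\ln\frac1{\pi_S(A)}\le C|S|,\qquad \mathbb E\operatorname{dist}(\theta,V_A)^2\le CL(S)+Ce^{-cn}.$$

*Proof.* **Step 1: head and tail.** Let $k=\min(d,\lfloor c_1n\rfloor)$ with $c_1$ small, and let $Z_H=[\mathbf z_1,\dots,\mathbf z_k]$. With $\lambda_{d+1}=0$, put
$$\kappa=\sum_{i>k}\lambda_i,\qquad \omega^2=\lambda_{k+1}^2+\frac1n\sum_{i>k}\lambda_i^2,\qquad E=\sum_{i>k}\lambda_i\mathbf z_i\mathbf z_i^\top-\kappa I.$$
Let $\mathcal G$ be the event that:

- (a) $\|Z_H^\top Z_H/n-I\|\le0.01$;
- (b) $\|E\|\le C_0n\omega$ and $\|\sum_{i>k}\lambda_i^2\mathbf z_i\mathbf z_i^\top\|\le C_0n\omega^2$;
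- (c) for each $j\le k$, the projection of $\mathbf z_j$ on the top $k$ eigenvectors of $K-\lambda_j\mathbf z_j\mathbf z_j^\top$ has squared norm at most $n/100$.

Then $\Pr[\mathcal G^c]\le Ce^{-cn}$. Part (a) is the standard Gaussian singular value bound, and (c) is a $\chi^2_k$ tail bound. Part (b) follows from
$$\Big\|\sum a_i(\mathbf z_i\mathbf z_i^\top-I)\Big\|\le C(\sqrt n\|a\|_2+n\|a\|_\infty),$$
which holds with probability at least $1-2e^{-n}$ by Bernstein's inequality and a net.

Put $t_a=(\mu_a-\kappa)/n$, and let $k'$ count the $i\le k$ with $\lambda_i>100C_0\omega$. On $\mathcal G$, Weyl's inequality gives $|t_a-\lambda_a|\le0.01\lambda_a+C_0\omega$ for $a\le k$, and $|t_a|\le C_0\omega$ for $a>k$. In particular, $t_a/\lambda_a\in[0.98,1.02]$ for $a\le k'$, and $|t_a|\le C\omega$ for $a>k'$.

For $a\le k'$, the vector $\zeta=Z_H^\top v_a$ satisfies $Z_H\Lambda_H\zeta=nt_av_a-Ev_a$, where $\|Ev_a\|\le nt_a/98$. So $v_a$ is within $1/98$ of the range of $Z_H$, and $\|\zeta\|^2\ge0.98n$. Multiplying the identity by $(Z_H^\top Z_H)^{-1}Z_H^\top$ gives $\|\Lambda_H\zeta-t_a\zeta\|\le t_a\sqrt n/40$. Hence, on $\mathcal G$,
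$$\sum_{i:\lambda_i\ge\lambda_a/3}\zeta_{ai}^2\ge n/2\qquad(a\le k'). \tag{5}$$

**Step 2: the set and its weight.** For each integer power $h$ of two, let
$$B_h=\{a\le k':h<\lambda_a\le2h\},\qquad B_h^+=\{i:h/4<\lambda_i\le8h\}.$$
Call $h$ *crowded* if at least half of $B_h^+$ lies in $S$. Let $A_0$ be the union of the crowded $B_h$. Each index lies in five sets $B_h^+$, so $|A_0|\le10|S|$. Define
$$A=A_0\cup\Big\{a\le k':\sum_{i\in S}\zeta_{ai}^2\ge n/4\Big\}.$$
Since $\mathbb E\sum_a\zeta_{ai}^2=n$, we have $\mathbb E|A|\le14|S|$.

Let $P_{ai}=1/(n\lambda_i^2\tau_a(\lambda_i)^2)$ and $P_a=\sum_{i\in S}P_{ai}$. Under $\pi_S$, include each $a\le k'$ independently. The inclusion probability is $1/2$ if $a\in A_0$, and $\min\{1/2,P_a\}$ otherwise.

For $a\in A\setminus A_0$ we have $\sum_{i\in S}w_{ai}P_{ai}\ge1/4$. Cauchy–Schwarz then gives $1/P_a\le16\sum_{i\in S}w_{ai}^2P_{ai}$. Therefore
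$$\ln\frac1{\pi_S(A)}\le|A|+\sum_{i\in S}\sum_{a\le k'}(16w_{ai}^2+2)P_{ai}.$$
By Lemma 8, the right side has mean at most $C|S|$.

**Step 3: an approximant.** Call $j$ *good* if $\ell_j:=\ell_j(S)\le c_1/8$. Let $\tilde\theta$ be the restriction of $\theta$ to the good coordinates, so that $\|\theta-\tilde\theta\|^2\le CL(S)$. We have
$$n\ell_j\ge\sum_{i>|S|}\min\{1,\lambda_i^2/\lambda_j^2\}.$$
Since $|S|\le c_1n/4$, every good $j$ satisfies $j\le k$ and $\omega^2/\lambda_j^2\le C\ell_j$.

Let $y=Z\tilde\theta$ and $\gamma=\sum_{a\in A}v_a(v_a\cdot y)/(nt_a)$, and take $u=\Lambda Z^\top\gamma\in V_A$. On $\mathcal G$, the tail of $u$ has squared norm at most $C_0n\omega^2\|\gamma\|^2$. Its head satisfies
$$Z_H(\tilde\theta-u)_H=\sum_{a\notin A}v_a(v_a\cdot y)+E\gamma.$$
Consequently,
$$\|\tilde\theta-u\|^2\le\frac Cn\Big[\sum_{a\notin A}(v_a\cdot y)^2+\sum_{a\in A}\frac{\omega^2}{t_a^2}(v_a\cdot y)^2\Big]. \tag{6}$$
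Changing the sign of a column leaves $K$, $A$ and $\mathcal G$ unchanged. In expectation we may therefore replace $(v_a\cdot y)^2$ by $\sum_{j\text{ good}}\theta_j^2\zeta_{aj}^2$.

Fix a good $j$, and let $\mathbf z^\dagger=Z_H(Z_H^\top Z_H)^{-1}e_j$. Then $\|\mathbf z^\dagger\|^2\le2/n$ and
$$\lambda_j\zeta_{aj}=nt_a\,v_a\cdot\mathbf z^\dagger-v_a\cdot E\mathbf z^\dagger.$$
Hence
$$\sum_{a>k'}\zeta_{aj}^2+\sum_{a\le k'}\frac{\omega^2}{t_a^2}\zeta_{aj}^2\le\frac{Cn\omega^2}{\lambda_j^2}\le Cn\ell_j.$$
By (6), and since $\operatorname{dist}(\theta,V_A)\le1$ off $\mathcal G$, it remains to prove
$$\mathbb E\,\mathbf 1_{\mathcal G}\sum_{a\le k',\,a\notin A}\zeta_{aj}^2\le Cn\ell_j. \tag{7}$$

**Step 4: scales $h>\lambda_j/5$.** For $a\in B_h\setminus A$, inequality (5) gives
$$1\le\frac4n\sum_{i\notin S,\ \lambda_i\ge\lambda_j/15}\zeta_{ai}^2.$$
Multiply by $\zeta_{aj}^2$, sum over all such $a$ and $h$, and apply (4). These scales contribute at most $Cn\ell_j$ to (7).

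**Step 5: scales $h\le\lambda_j/5$.** Only uncrowded $h$ with $B_h\ne\emptyset$ contribute, and for these $C_0\omega<h/50$.

Let $K-\lambda_j\mathbf z_j\mathbf z_j^\top$ have eigenvalues $b_l$, and let $g_l$ be the coordinates of $\mathbf z_j$ in its eigenbasis. Call $l$ *inner* if $(b_l-\kappa)/n\in[h/2,4h]$. Let $\Pi$ project on the inner eigenvectors. Then $\Pi$ is independent of $\mathbf z_j$. On $\mathcal G$, its rank is at most $|B_h^+|+1$ by interlacing.

For $a\in B_h$, the coordinates of $v_a$ in this basis are $-\lambda_j\zeta_{aj}\,g_l/(b_l-\mu_a)$, and
$$\frac1{\lambda_j}+\sum_l\frac{g_l^2}{b_l-\mu_a}=0.$$
By (a)–(c), the eigenvalues below the inner range carry mass $\sum g_l^2\ge0.98n$ and lie within $2.06nh$ of $\mu_a$. Those above it carry mass at most $n/100$ and lie at least $1.96nh$ from $\mu_a$. The inner terms of the sum must therefore total at least $1/(4h)$.

It follows that $|\lambda_j\zeta_{aj}|\le4h\,|v_a\cdot\Pi\mathbf z_j|$. Bessel's inequality and independence give
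$$\mathbb E\,\mathbf 1_{\mathcal G}\sum_{a\in B_h}\zeta_{aj}^2\le\frac{32h^2|B_h^+|}{\lambda_j^2}\le C\sum_{i\in B_h^+\setminus S}\frac{\lambda_i^2}{(\lambda_i-\lambda_j)^2}.$$
Summing over $h$ completes (7). ∎

### B.4 Completing the proofs of Theorems 1 and 2

Let $S$ attain the relevant minimum at $\theta$. If $S$ is empty or $|S|>cn$, the upper bounds are trivial. Otherwise apply Lemma 7 with $\pi=\pi_S$ and the set $A$ of Proposition 9. On $\mathcal U(\theta)$ the leakage grows by at most a factor of four. This proves the upper bounds on $\mathcal E_{\rm all}$ and $\mathcal E_{\rm sq}$.

For the learners that do not know the problem, use $\pi(A)=2^{-|A|-1}/\binom n{|A|}$. Jensen's inequality gives $\mathbb E\operatorname{pen}(A)\le C|S|\ln(en/|S|)$. This yields the remaining claims of Theorem 1. ∎

For Theorem 2, let $n$ again be the full sample size, and assume $\Gamma<1$. The coordinates with $N_j>n\sqrt\Gamma$ carry signal mass at most $\sqrt\Gamma$. Let $\lambda$ be the smallest eigenvalue among the other coordinates, and take $S=\{i:\lambda_i\ge\lambda/2\}$.

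Then $|S|\le4n\sqrt\Gamma$, and $\ell_j(S)\le4\sqrt\Gamma$ whenever $\lambda_j\ge\lambda$. So $L(S)\le5\sqrt\Gamma$ and $\varepsilon_{\rm sq}\le5\Gamma^{1/4}$. Together with Theorem 1 and Appendix A.3, this proves the equivalence. ∎

## Appendix C. Proof of Lemma 8

The definition of $\tau_a$ is unchanged by reversing the order, so here we order eigenvalues increasingly. Let $b_1\le\dots\le b_n$ be those of $K_0$, with $b_l=\mp\infty$ below and above the index range. Let $g_l$ be the coordinates of $\mathbf z$ in the eigenbasis of $K_0$; they are independent standard Gaussians.

Interlacing gives $b_l\le\mu_l\le b_{l+1}$. Almost surely, the positive $\mu_a$ are those with $b_a<b_{a+1}$, and they lie strictly inside these gaps. We consider only such $a$.

Put $M=12$ and $R_l(y)=1/(b_l-y)$. Call $l$ *near* $a$ if $a-M<l\le a+M$, and *far* otherwise. On $J_a=(b_{a-M},b_{a+M+1})$, define
$$f_a=\sum_{\rm far}R_l,\qquad s_a=\Big(\sum_{\rm far}R_l^2\Big)^{1/2},\qquad T_a=\inf_{J_a}\big(|1/\lambda'+f_a|+s_a\big).$$
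These quantities are deterministic.

**Step 1: $\sum_aT_a^{-2}\le Cn\lambda'^2$.** For $a\le M$ we have $f_a\ge0$, so $T_a\ge1/\lambda'$.

For $a>M$, the equation $f_a=-1/\lambda'$ has a root in $J_a$. Let $s_0>0$ be the value of $s_a$ there. Since $f_a'=s_a^2$ and $|s_a'|\le s_a^2$, the quantity $s_a$ is 1-Lipschitz as a function of $f_a$. Hence $s_0\le T_a$.

On the interval where $-s_0\le f_a+1/\lambda'\le0$, we have $s_a\le2s_0$. This interval therefore has length at least $1/(4s_0)$. It contains a point at distance at least $1/(20Ms_0)$ from every near $b_l$.

Let $f$ and $s$ be the analogues of $f_a$ and $s_a$ with all indices included. At the chosen point, $|f+1/\lambda'|+s\le Cs_0$. By the same Lipschitz property, the gap containing that point holds a root $y_a\in J_a$ of $f=-1/\lambda'$ with $s(y_a)\le CT_a$.

Each root belongs to at most $2M+1$ intervals $J_a$. The roots are eigenvalues of $\operatorname{diag}(b)+\lambda'\mathbf 1\mathbf 1^\top$, with unit eigenvectors $R/s$. The squared inner product of such an eigenvector with $\mathbf 1$ is $1/(\lambda's)^2$. Bessel's inequality gives $\sum_{\rm roots}s^{-2}\le n\lambda'^2$, which proves the claim.

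**Step 2: uniform control in one gap.** Fix $a$, and now write $T=T_a$, $s=s_a(y)$ and $\chi=\max\{s/T,T/s\}^{1/4}$. We construct $W\ge1$ with $\mathbb EW^{11}\le C$ such that, for all $y\in(b_a,b_{a+1})$,
$$\Big|\sum_{\rm far}R_l(g_l^2-1)\Big|\le W\chi s,\qquad s\le W\chi\Big(\sum_lR_l^2g_l^2\Big)^{1/2}. \tag{8}$$
If there are no far indices, (8) and all terms involving $s$ below are omitted. Otherwise we treat the two sides of the gap separately. We describe the right side, whose far indices contribute $s_+(y)^2$ to $s^2$.

For $y<y'$, monotonicity gives
$$\sum_{l>a+M}(R_l(y')-R_l(y))^2\le s_+(y')^2-s_+(y)^2.$$
Index the process $\sum_{l>a+M}R_l(y)(g_l^2-1)$ by the time $s_+(y)^2$. Its increments in $L^{11}$ are at most $C$ times the square root of the elapsed time, and its value has $L^{11}$ norm at most $Cs_+(y)$. Kolmogorov's maximal bound, applied on both sides, shows that
$$W'_u=u^{-1}\sup_{s\le u}\Big|\sum_{\rm far}R_l(g_l^2-1)\Big|$$
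has bounded eleventh moment, uniformly in $u>0$.

Next let $W''_u=u\sup_{s\ge u}(\sum_lR_l^2g_l^2)^{-1/2}$. If $s\ge u$, one side contributes at least $u/2$; say $s_+\ge u/2$. On that set of $y$, the sum $\sum_{l>a}R_l^2g_l^2$ is smallest at the left endpoint.

At that endpoint, split the indices $l>a$ into $M$ residue classes. Since $R_l$ decreases in $l$, each class has $\sum R_l^2\ge s_+^2/M$. A nonnegative combination of the $g_l^2$ is below $\delta$ times its mean with probability at most $\sqrt{e\delta}$, by a Chernoff bound. Independence of the classes gives $\Pr[W''_u>t]\le Ct^{-12}$.

Take
$$W=1+W_0+4\sum_{j\in\mathbb Z}2^{-|j|/4}\big(W'_{2^jT}+W''_{2^jT}\big).$$
Here $W_0$ is the sum of $(\sum_{\rm near}g_l^2)^{1/2}$ and, for each side having $M$ near indices, $(\sum g_l^2)^{-1/2}$ over those indices. Minkowski's inequality gives $\mathbb EW^{11}\le C$, and (8) holds by construction.

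**Step 3: evaluation at the eigenvalue.** Set $y=\mu_a$ and $\xi=\lambda\,v_a\cdot\mathbf z$. Write $\tau=\tau_a(\lambda)$ and $\tau'=\tau_a(\lambda')$. The eigenvector equation gives
$$\xi^2\sum_lR_l^2g_l^2=1,\qquad \frac1\lambda+\sum_lR_lg_l^2=0.$$
By (8) and Cauchy–Schwarz on the near terms,
$$s|\xi|\le W\chi,\qquad |1/\lambda+f_a|\,|\xi|\le W\chi s|\xi|+W.$$

Let $\varrho$ be the larger of the values $1/|\mu_{a\pm M}-y|$ that exist, or zero if neither does. On each side of $y$, the $\mu_l$ with $|l-a|\ge M$ alternate with the far $b_l$, starting with a $\mu_l$. So the first sum in the definition of $\tau_a$ differs from $f_a$ by at most $\varrho$. The square-root term lies between $\max\{s,\varrho\}$ and $s+2\varrho$.

The $M$ near indices on the side defining $\varrho$ have $|R_l|\ge\varrho$, so $\varrho|\xi|\le W$. Combining these bounds,
$$\tau'\ge\max\{s,T/2\},\qquad \tau|\xi|\le(W\chi+1)s|\xi|+4W\le6W^2\chi^2.$$
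The first inequality and Step 1 prove the first claim of the lemma.

For the second claim, assume $\tau\ge\tau'$ and recall that $w_a=(\tau\xi)^2$. There are three cases.

- If $s\ge T$, then $w_a^2/\tau'^2\le CW^8\chi^8/s^2=CW^8/T^2$.
- If $s<T$ and $(W\chi+1)s\le T/4$, then $\tau\ge T/2$ gives $\tau|\xi|\le8W$.
- Otherwise $\chi^3<8W$, so $\tau|\xi|\le24W^{8/3}$.

In every case, $w_a^2/\tau'^2\le CW^{11}/T_a^2$. Take expectations, sum over $a$, and apply Step 1. ∎

## References

- T. W. Anderson (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.*
- N. Ardeshir, C. Sanford, D. Hsu (2021). Support vector machines and linear regression coincide with very high-dimensional features. *NeurIPS*.
- M.-F. Balcan, P. Long (2013). Active and passive learning of linear separators under log-concave distributions. *COLT*.
- A. Barron, T. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
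- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- A. Buna, S. X. Liu, P. Rebeschini (2026). Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.
- A. Ghosh, B. Yu, M. Warmuth, P. Bartlett (2026). Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan (2022). Realizable learning is all you need. *COLT*.
- D. Hsu, V. Muthukumar, J. Xu (2021). On the proliferation of support vectors in high dimensions. *AISTATS*.
- L. Hucker, M. Wahl (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.
- L. Hui, M. Belkin (2021). Evaluation of neural architectures trained with square loss vs cross-entropy in classification tasks. *ICLR*.
- J. Kim, H. Fu, P. Bartlett, J. Lee, J. Wu (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
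- K.-W. Lai, V. Muthukumar (2023). General loss functions lead to (approximate) interpolation in high dimensions. arXiv preprint.
- O. Ledoit, S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields*.
- Z. Li, Y. Zhang, S. Arora (2021). Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*.
- P. Long (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Netw.*
- A. Montanari, F. Ruan, Y. Sohn, J. Yan (2025). The generalization error of max-margin linear classifiers. *Ann. Statist.*
- V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, A. Sahai (2021). Classification vs regression in overparameterized regimes: Does the loss function matter? *JMLR*.
- A. Ng (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*.
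- D. Paul (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*.
- Y. Plan, R. Vershynin (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory*.
- R. Rifkin (2002). *Everything old is new again*. PhD thesis, MIT.
- M. Wahl (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.
- M. Warmuth, W. Kotłowski, E. Amid (2021). A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625.
- J. Wu, P. Bartlett, S. Kakade, J. Lee, B. Yu (2025). Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251.
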